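# LTL to Deterministic Emerson-Lei Automata with Subquadratic Acceptance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every formula of future-time linear temporal logic (LTL) in negation normal form with $n$ occurrences of until and release has a deterministic Emerson-Lei automaton with an acceptance condition of size $O(n^{5/3})$. The published bounds known to us are exponential. The automaton is obtained from any deterministic parity automaton for the formula by changing only its priorities. A linear bound is impossible: there are formulas of length $\ell$ over two atomic propositions that need $\Omega(\ell^{6/5})$ acceptance sets, whatever the number of states. For the fragment $LTL(\mathbf F,\mathbf G,\mathbf X)$, $O(n\log n)$ sets suffice. For Boolean combinations of fairness formulas $\mathbf{GF}\chi$ and $\mathbf{FG}\chi$ with $\chi$ in this fragment, the worst case is exactly $2n-3$ sets, and this bound is achieved with singly exponentially many states.

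## 1 Introduction

Synthesis and probabilistic model checking commonly start by turning an LTL formula into a deterministic $\omega$-automaton. Their cost then depends on both its state space and its acceptance condition. The state space is doubly exponential in the worst case. This paper asks how large the acceptance condition has to be.

Müller and Sickert [1] translate LTL into deterministic Emerson-Lei automata, whose acceptance condition is a Boolean formula. For Boolean combinations of fairness formulas in normal form, their condition has linear size. However, the normal form can be exponentially longer than the input, and subformulas outside the fairness, safety and cosafety fragments are handed to other translators. We give a small acceptance condition for all of LTL, and show that their linear bound cannot be extended that far.

**Related Work.** Direct translations come with exponential bounds on the number of Rabin pairs, for $LTL(\mathbf F,\mathbf G)$ [2], for full LTL [3], and for LTL with past [4]. Normalisation [5] gives Emerson-Lei automata made of exponentially many Büchi and co-Büchi components; see [6] for a recent account. Deterministic parity automata with $2^{2^{O(|\varphi|)}}$ states are constructed in [7].

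A second line of work starts from an automaton. Wagner [8] measures the required acceptance condition by alternating chains of loops, and Carton and Maceiras [9] minimise the priorities of a parity automaton accordingly. Carton and Perrin [10] describe chains by nested idempotents. We use all three ideas. Our fairness automaton combines the buffer of [1] with a Zielonka-tree automaton [11, 12]. The fact that an until behaves like a weak until when its right operand recurs, which lies behind Lemma 3(d), is central to [3]. What is new here are the upper and lower bounds on the length of chains.

**Contribution.** Let $n$ be the number of occurrences of $\mathbf U$ and $\mathbf R$, including $\mathbf F$ and $\mathbf G$. We prove the following.

| Formulas | Acceptance sets, worst case | States for the upper bound |
|---|---|---|
| LTL | $O(n^{5/3})$ and $\Omega(n^{6/5})$ (Theorems 3, 5) | those of any deterministic parity automaton |
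| $LTL(\mathbf F,\mathbf G,\mathbf X)$ | $O(n\log n)$ (Theorem 1) | those of any deterministic parity automaton |
| fairness | exactly $2n-3$ (Theorems 2, 4) | singly exponential in the length |

Occurrences are counted in the syntax tree, so a repeated subformula counts every time.

## 2 Preliminaries

### 2.1 Linear Temporal Logic

Formulas over a finite set $Ap$ of propositions are given by
$$\varphi::=\mathbf{tt}\mid\mathbf{ff}\mid a\mid\neg a\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf R\,\varphi .$$
They have the usual semantics on infinite words over $\Sigma=2^{Ap}$. We put $\mathbf F\varphi=\mathbf{tt}\,\mathbf U\,\varphi$ and $\mathbf G\varphi=\mathbf{ff}\,\mathbf R\,\varphi$. By $\neg\varphi$ we mean the dual formula.

A *node* is an occurrence of a subformula. The length $|\varphi|$ is the number of nodes, and $n(\varphi)$ is the number of $\mathbf U$- and $\mathbf R$-nodes.

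For fixed $\varphi$, the *type* $\mathrm{tp}(w)$ of a word is the set of nodes it satisfies. By the expansion laws of LTL, every finite word $v$ induces a map $f_v$ on types with $\mathrm{tp}(vw)=f_v(\mathrm{tp}(w))$.

### 2.2 Fragments of LTL

$LTL(\mathbf F,\mathbf G,\mathbf X)$ allows only the listed temporal operators. A *fairness formula* is a positive Boolean combination of formulas $\mathbf{GF}\chi$ and $\mathbf{FG}\chi$ with $\chi\in LTL(\mathbf F,\mathbf G,\mathbf X)$. Its truth is unaffected by adding or removing a finite prefix.

For nonempty $S\subseteq\Sigma$, an *$S$-word* is a word in $S^\omega$ containing every letter of $S$ infinitely often. A formula $\chi$ is *memoryless* if for each $S$ there is a set $[\chi]_S\subseteq S$ such that an $S$-word satisfies $\chi$ iff its first letter is in $[\chi]_S$.

Memoryless formulas include the literals and are closed under Boolean operations, $\mathbf F$ and $\mathbf G$. Indeed, $[\mathbf F\chi]_S$ is $S$ if $[\chi]_S\neq\emptyset$ and is empty otherwise. If $\theta$ and $\chi$ are memoryless, then so is $(\mathbf F\theta)\,\mathbf U\,\chi$, with
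$$[(\mathbf F\theta)\,\mathbf U\,\chi]_S=\begin{cases}[\mathbf F\chi]_S&\text{if }[\theta]_S\ne\emptyset,\\ [\chi]_S&\text{otherwise.}\end{cases}\tag{1}$$

### 2.3 Deterministic Emerson-Lei Automata

All automata are deterministic and complete, and all their states are reachable. A transition-based Emerson-Lei automaton (TELA) accepts by a Boolean combination of atoms $\mathit{Inf}(P)$ and $\mathit{Fin}(P)$. These say that the *acceptance set* $P$ of transitions is visited infinitely or finitely often. The *acceptance size* is the number of occurrences of atoms, so it is at least the number of sets.

A parity automaton accepts if the largest priority seen infinitely often is even. With $k+1$ consecutive priorities, it is a TELA of acceptance size $k$.

A *loop* is the set of transitions of a nonempty closed path. Its *status* is accepting or rejecting, according to the runs that use exactly these transitions infinitely often. A *chain* of length $L$ is a sequence of loops $C_1\subset\dots\subset C_L$ of alternating status.

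## 3 Construction

The translation builds a parity automaton and reassigns its priorities. The work lies in showing that an automaton for an LTL formula has only short chains.

### 3.1 Relabelling

The first lemma is known [8, 9]; we include a proof.

**Lemma 1.** *If a parity automaton has no chain longer than $L$, its priorities can be replaced in polynomial time by priorities in $\{0,\dots,L\}$ without changing its language. If it is strongly connected, $L$ consecutive priorities suffice.*

*Proof.* Let $t$ be a transition on a loop. Let $C_q(t)$ be the largest loop containing $t$ with all priorities at most $q$, when there is one. These loops increase with $q$ up to the strongly connected component of $t$. Their status changes $\delta(t)\le L-1$ times. Give $t$ the priority $M-\delta(t)$, where $M\in\{L-1,L\}$ is even iff the component is accepting. This priority is even iff the smallest $C_q(t)$ is accepting. Transitions on no loop get priority $0$.

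Let $D$ be a loop whose largest old priority $q$ occurs on $t^*$. For $t\in D$ and $q'\ge q$ we have $C_{q'}(t)=C_{q'}(t^*)$, so $\delta(t)\ge\delta(t^*)$. Thus $t^*$ also has the largest new priority in $D$. Its parity gives the status of $C_q(t^*)$, which is that of $D$. ∎

### 3.2 Nested Sequences

Fix a formula $\varphi$.

**Definition 1.** Nonempty finite words $e_1,\dots,e_L$ form a *nested sequence* if, for all $i\le j$, $e_i$ is a suffix of $e_j$ and $\mathrm{tp}(e_ie_j^\omega)=\mathrm{tp}(e_j^\omega)$. The sequence is *strict* if $\mathrm{tp}(e_i^\omega)\ne\mathrm{tp}(e_{i+1}^\omega)$ for all $i<L$.

Any nonempty words $v_1,\dots,v_L$ generate a nested sequence. Choose $\pi\geq1$ such that the $\pi$-th power of every map on types is idempotent, and put
$$e_0=\varepsilon,\qquad e_i=(e_{i-1}v_ie_{i-1})^\pi.\tag{2}$$
For $i\le j$, the word $e_i$ is a prefix and a suffix of $e_j$. The equality of types follows because $f_{e_i}$ is idempotent.

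**Lemma 2.** *If a TELA for $\varphi$ has a chain of length $L$, then there are a word $u$ and a strict nested sequence $e_1,\dots,e_L$ such that the truth of $\varphi$ on $ue_i^\omega$ alternates with $i$.*

*Proof.* Let $u$ lead to a state on $C_1$, and let $v_i$ label a closed path from this state using exactly $C_i$. Apply (2). The run on $ue_i^\omega$ uses exactly $C_i$ infinitely often, so the truth of $\varphi$ alternates. As it is determined by $\mathrm{tp}(e_i^\omega)$, the sequence is strict. ∎

Now fix a nested sequence. We call $1,\dots,L$ *times*; *step* $i$ leads from time $i$ to time $i+1$.

**Definition 2.** For a node $x$ and $i\le j$, let $x[i,j]$ be the set of positions in $\{0,\dots,|e_i|-1\}$ at which $x$ holds in $e_ie_j^\omega$.

- $x$ is *off* at time $i$ if $x[i,i]$ is empty, and *on* if $x[i,i]$ contains all positions.
- For $i<j$, $x$ *falls* from $i$ to $j$ if $x[i,i]\not\subseteq x[i,j]$, and *rises* if $x[i,j]\not\subseteq x[i,i]$. In either case it *moves*. It may do both.
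- $\mathrm{mv}(x)$ is the number of steps at which $x$ moves.
- A time is *idle* for $x=\psi\,\mathbf U\,\chi$ if $\psi$ is on and $\chi$ is off at that time.

For example, take $\varphi=\mathbf Fa$, $e_1=\emptyset$ and $e_2=\emptyset\{a\}\emptyset$. Time 1 is idle, and $\mathbf Fa$ rises at step 1 although $a$ does not move.

**Lemma 3.**

- (a) *If $x$ falls (rises) from $i$ to $j$, it falls (rises) at one of the steps $i,\dots,j-1$.*
- (b) *Let $i<j$ and let $x$ be off at $j$. Then $x$ does not rise from $i$ to $j$, and it falls iff it is not off at $i$. The dual statement holds if $x$ is on at $j$.*
- (c) *Constants and literals never move. If an $\wedge$-, $\vee$- or $\mathbf X$-node moves from $i$ to $j$, an operand does so in the same direction.*
- (d) *The same holds for $x=\psi\,\mathbf U\,\chi$, except for rises from an idle time $i$.*
- (e) *The node $x=\psi\,\mathbf U\,\chi$ is off iff $\chi$ is off. When $\psi$ is on, $x$ is on or off.*

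*Proof.* For $h\le i\le j$, the set $x[h,j]$ is the restriction of $x[i,j]$ to the last $|e_h|$ positions. This gives (b). It also shows that $x[k,k]\subseteq x[k,k+1]$ implies $x[i,k]\subseteq x[i,k+1]$ for $i\le k$, and likewise for $\supseteq$. This gives (a).

Positions $0$ and $|e_i|$ of $e_ie_j^\omega$ have the same type, so the successor of a position may be taken modulo $|e_i|$. Now (c) follows from monotonicity. Moreover, $x[i,j]$ solves the monotone equation
$$Z=\chi[i,j]\cup\bigl(\psi[i,j]\cap\{k: (k+1)\bmod|e_i|\in Z\}\bigr).$$
For $j=i$ it is the least solution.

If neither operand falls from $i$ to $j$, then $x[i,j]$ contains the least solution for $j=i$, so $x$ does not fall. If neither operand rises, then $x[i,j]$ is contained in the greatest solution for $j=i$. When $i$ is not idle, that equation has only one solution: a position where $\chi$ holds or $\psi$ fails has a forced value, which determines the others backwards around the cycle. This proves (d).

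Finally, (e) is immediate on the periodic word $e_i^\omega$. ∎

Complementation turns $\mathbf R$ into $\mathbf U$, swaps on with off, and swaps rising with falling. All quantities below are invariant under these swaps, so we treat only $\mathbf U$-nodes.

### 3.3 The Length of a Strict Sequence

The prefix $u$ in Lemma 2 can make the moves of any node matter. Summing $\mathrm{mv}$ over all nodes could lose a factor $n$. The next lemma avoids this loss.

**Lemma 4.** *A strict nested sequence satisfies*
$$L\le 1+9n(\varphi)+12\sum_x\min\bigl(\mathrm{mv}(x_1),\mathrm{mv}(x_2)\bigr),$$
*where $x$ ranges over the binary nodes and $x_1,x_2$ are its operands.*

*Proof.* An *own step* of $x$ is a step at which $x$ moves and its operands do not. Let $\mathrm{own}(x)$ be their number. By strictness, some node moves at every step, namely at position $0$. Taking a lowest such node gives $L-1\le\sum_x\mathrm{own}(x)$.

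A set of nodes *separates* times $i<j$ if one of its members moves from $i$ to $j$. An interval of times is *narrow* for the set if it contains no three pairwise separated times. Let $\mathrm{cut}(x)$ be the least number of steps at which $\{1,\dots,L\}$ must be cut to leave intervals that are narrow for $\{x\}$. Leaves have $\mathrm{cut}=0$, and $\mathrm{cut}(\mathbf Xy)\le\mathrm{cut}(y)$. Neither kind of node has own steps.

Let $x$ have operands $y,z$, named so that $\mathrm{mv}(z)\le\mathrm{mv}(y)$. We claim
$$\mathrm{own}(x)+3\,\mathrm{cut}(x)\le3\,\mathrm{cut}(y)+12\,\mathrm{mv}(z)+9,\tag{3}$$
where the constant $9$ can be dropped for Boolean nodes. Summing over all nodes cancels the $\mathrm{cut}$ terms on the right and proves the lemma.

Let $Q$ consist of an optimal set of cuts for $y$ and all steps at which $z$ moves. Then $|Q|\le\mathrm{cut}(y)+\mathrm{mv}(z)$. By Lemma 3(a), the intervals left by $Q$ are narrow for $\{y,z\}$.

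**Case $x$ Boolean.** By Lemma 3(c), $\mathrm{own}(x)=0$ and $\mathrm{cut}(x)\le|Q|$.

**Case $x=\psi\,\mathbf U\,\chi$.** Consider the maximal intervals in which $x$ is, at each time, on or off. Call such an interval a *plateau* if it contains an idle time. Every idle time lies in a plateau. Let there be $b$ plateaus.

Just before any plateau but the first, $x$ is neither on nor off. By Lemma 3(e), $\psi$ is then not on and $\chi$ is not off. By Lemma 3(a,b), each operand therefore moves at a step that ends in the plateau. Hence $b\le\mathrm{mv}(z)+1$.

Let $q$ steps of $Q$ have both ends in one plateau. Remove them from $Q$, and add the steps that enter or leave a plateau. Plateaus are narrow for $\{x\}$ by Lemma 3(b). The other resulting intervals contain no idle time, so they are narrow for $\{x\}$ by Lemma 3(d). Thus
$$\mathrm{cut}(x)\le|Q|-q+2b.$$

Every own step is a rise from an idle time. Let $i<j$ be own steps. Then $\chi$ is not off at $i+1$, by Lemma 3(b,e). But $\chi$ is off at $j$ and does not move at step $j$, so $\chi[j,j+1]=\emptyset$ and hence $\chi[i+1,j+1]=\emptyset$. Thus $\chi$ separates $i+1$ and $j+1$.

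The set $Q$ cuts the plateaus into $q+b$ pieces, each narrow for $\{\psi,\chi\}$. So at most two own steps lie inside a piece, and at most one more leaves it. Therefore $\mathrm{own}(x)\le3(q+b)$. Altogether $\mathrm{own}(x)+3\,\mathrm{cut}(x)\le3|Q|+9b$, which gives (3). ∎

### 3.4 Fairness-LTL

**Lemma 5.** *Let $\varphi\in LTL(\mathbf F,\mathbf G,\mathbf X)$ and $n=n(\varphi)\ge1$. Each node $x$ rises at no more than $n(x)$ steps and falls at no more than $n(x)$ steps. Strict nested sequences have length at most $1+9n+24n\log_2n$.*

*Proof.* We use induction, with Lemma 3(c) for the Boolean operators and $\mathbf X$. A node $\mathbf F\chi$ is always on or off, so its rises and falls alternate. It falls only when $\chi$ does. Hence it falls at most $n(\chi)$ times and rises at most $n(\chi)+1$ times. The case $\mathbf G\chi$ is dual.

The sum in Lemma 4 is thus at most $2\sum_x\min(n(x_1),n(x_2))$. Charge each term to the $\mathbf F$- and $\mathbf G$-nodes of an operand attaining the minimum. A node is charged at most $\log_2n$ times, because $n(\cdot)$ at least doubles each time. ∎

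Lemmas 1, 2 and 5 give the first bound.

**Theorem 1.** *Every parity automaton for a formula $\varphi\in LTL(\mathbf F,\mathbf G,\mathbf X)$ with $n(\varphi)=n\ge2$ can be relabelled to acceptance size $O(n\log n)$.*

For fairness formulas, Lemma 5 also bounds the state space.

**Theorem 2.** *A fairness formula $\varphi$ with $n(\varphi)=n\geq 2$ and $\mathbf X$-nesting depth $d$ has a TELA with $2^{d|Ap|+O(n\log^2n)}$ states and acceptance size at most $2n-3$.*

*Proof.* **States.** Push $\mathbf X$ down to the propositions and treat each $\mathbf X^ka$ as a new proposition. This gives an $\mathbf X$-free fairness formula $\varphi'$ over $\Gamma=\Sigma^{d+1}$, with the same $n$. As in [1], a buffer holding the last $d$ letters supplies the letters of $\Gamma$. Its initial content affects only a finite prefix. It remains to find a parity automaton for $\varphi'$ with $2^{O(n\log^2n)}$ states.

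For nonempty $S\subseteq\Gamma$, the *witnesses* of a node $\mathbf F\chi$ are the letters of $[\chi]_S$. Those of $\mathbf G\chi$ are the letters of $S\setminus[\chi]_S$. Let $\tau(S)$ be the set of nodes with a witness. It determines the truth of $\varphi'$ on $S$-words. Whether a letter of $S$ is a witness of $x$ depends only on the letter and on the part of $\tau(S)$ strictly below $x$.

Build an ordered tree with root $\Gamma$. The children of $S$ are the nonempty sets obtained by deleting all witnesses of one node in $\tau(S)$. We note two properties.

- A child $S'$ has $\tau(S')\ne\tau(S)$. Otherwise witnesses would be the same in both sets, and the chosen node would have none in $S'$.
- If a nonempty $S'\subseteq S$ is contained in no child, then $\tau(S')=\tau(S)$. Indeed, by induction over the formula, the witnesses of a node in $S'$ are its witnesses in $S$ that belong to $S'$, and $S'$ meets each nonempty set of witnesses.

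Read a branch upwards as $S_1\subset\dots\subset S_L$, and apply (2) to words listing these sets. Then $e_i^\omega$ is an $S_i$-word, so the sequence is strict by the first property. By Lemma 5 the tree has height $H=O(n\log n)$. It therefore has at most $n^H=2^{O(n\log^2n)}$ leaves.

The leaves are the states. On reading a letter, select the deepest ancestor $S$ of the current leaf that contains the letter. If $S$ is the leaf itself, stay. Otherwise go to the leftmost leaf below the cyclically next child of $S$. The priority is $2(H-\mathrm{depth}(S))$, plus $1$ if $\varphi'$ fails on $S$-words.

In a run, let $S$ be a vertex of least depth that is selected infinitely often. The run eventually stays below $S$ and cycles through its children, if it has any. So the set of recurring letters is contained in $S$ but in no child. By the second property, the automaton is correct.

**Acceptance.** As $\varphi$ is prefix-independent, we may restrict the product with the buffer to a reachable bottom strongly connected component and start anywhere in it. For the same reason, the root $\varphi$ moves at every step of a sequence from Lemma 2.

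A node $\mathbf{GF}\chi$ is on or off exactly when $\mathbf F\chi$ is. It therefore moves at most $2n(\chi)+1=2n(\mathbf{GF}\chi)-3$ times, and dually for $\mathbf{FG}\chi$. By Lemma 3(c), every chain has $L-1\le2n-3$. Apply the second part of Lemma 1. ∎

### 3.5 General LTL

An until with two moving operands can move more often than both together. We control this growth by recording the order of rises and falls.

**Definition 3.** A *trace* of $x$ is a word over $\{+,-\}$ obtained by choosing a strictly increasing sequence of steps and, at each, a direction in which $x$ moves, with $+$ for a rise. Let $\mathrm{ch}(v)$ count the sign changes between adjacent letters of $v$. Put
$$\mathrm{val}(v)=|v|-\tfrac34\mathrm{ch}(v),\qquad W(x)=\max\{\mathrm{val}(v):v\text{ is a trace of }x\}.$$

Subwords, which need not be contiguous, of a trace are traces. We write $|v|_+$ and $|v|_-$ for the numbers of the two signs.

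**Lemma 6.** *Let $v$ be a trace of $x$, let $m=W(x)$, and let $s\ge\mathrm{ch}(v)$. Then*

- (i) $|v|\le m+\frac34s$, $\ |v|_+\le m$ *and* $|v|_-\le m$;
- (ii) $|v|_++\frac12|v|_-\le m+\frac14s+1$;
- (iii) $|v|\le\frac13(4m+s+4)$.

*Proof.* We may assume $s=\mathrm{ch}(v)$. For (i), consider $v$ and its two maximal constant subwords.

The word $v$ has $r\ge s/2-1$ runs of $-$ with a $+$ on both sides. At least $2r-|v|_-$ of them have length one, and deleting such a run increases the value by $1/2$. Hence $m\ge|v|-\frac34s+r-\frac12|v|_-$, which gives (ii). Adding (ii) to the symmetric inequality gives (iii). ∎

**Lemma 7.** *For each trace $v$ of $x=\psi\,\mathbf U\,\chi$ there are a trace $v_1$ of $\psi$, a trace $v_2$ of $\chi$ and a number $s$ with*
$$\mathrm{val}(v)\le|v_1|+|v_2|-\tfrac34s+1,\qquad \mathrm{ch}(v_1)\le s,\qquad\mathrm{ch}(v_2)\le s+2|v_1|_++2.$$

*Proof.* Call step $i$ an *escape* if time $i$ is idle and $x$ rises at step $i$. The node $x$ does not fall at an escape. At every other step, each move of $x$ is shared by an operand.

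**Between two escapes.** Let $i'<i$ be consecutive escapes. Then $x$ is not off at $i'+1$ and is off at $i$. Let $g$, with $i'<g<i$, be the last time before $i$ at which $x$ is not off. By Lemma 3(b,e), $\chi$ falls at step $g$. Also, $x$ does not rise at step $g$ and does not move at steps $g+1,\dots,i-1$.

Let $h$ be the last time strictly between $i'$ and $i$ at which $\psi$ is not on; put $h=i'$ if there is none. If $h>i'$, then $\psi$ rises at step $h$.

Suppose $h<g$. At the times $h+1,\dots,g$, the node $x$ is on or off, and it is on at $g$. If it were off at one of them, the last such time would start an escape strictly between $i'$ and $i$. So it is on at all of them. Thus $x$ does not fall at step $h$ and does not move at steps $h+1,\dots,g-1$.

**Enlarging the trace.** We extend $v$ to a word $w$ and assign some of its letters to the operands.

- For the first escape, if any, include one unassigned $+$ at that step, in place of the letter of $v$ there if it has one.
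- For a later escape $i$ with $h=i'$, the letters of $v$ at steps $i'+1,\dots,i$ form a subword of ${-}{+}$. Replace them by ${-}{+}$, and assign the $-$ to the fall of $\chi$ at step $g$.
- For a later escape $i$ with $h>i'$, the letters of $v$ at steps $\min(g,h),\dots,i$ form a subword of ${+}{-}{+}$. Replace them by ${+}{-}{+}$. Assign the first $+$ to the rise of $\psi$ at step $h$, and the $-$ to the fall of $\chi$ at step $g$.
- Assign each remaining letter to an operand that makes the same move.

The replaced intervals are disjoint, and each gives at most one letter to each operand. So the letters assigned to an operand form a trace of it.

The word $w$ is a concatenation of single assigned letters and *bursts* ${+}({-}{+})^k$. In a burst every $-$ belongs to $\chi$. The first $+$ belongs to $\psi$, except in the first burst.

**Making bursts uniform.** Consider labellings $\sigma$ of the letters of $w$ by signs. A letter is *matched* if it equals its label. The *score* of $\sigma$ is the number of matched letters minus $\frac34\mathrm{ch}(\sigma)$. Since $v$ is a subword of $w$, some labelling has score at least $\mathrm{val}(v)$.

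If $\sigma$ is not constant on a burst, take a maximal interval of the burst labelled $-$ and relabel it $+$. If the interval is interior to the burst, this loses at most one match and saves two sign changes. If it contains an end of the burst, this loses no match and does not increase the number of changes. So we may assume that $\sigma$ is constant on every burst.

Put $s=\mathrm{ch}(\sigma)$. Let $v_1$ consist of the matched letters of $\psi$. Let $v_2$ consist of the letters of $\chi$ that are matched or lie in a burst. A burst ${+}({-}{+})^k$ has $k$ matches when labelled $-$ and $k+1$ when labelled $+$. Hence there are at most $|v_1|+|v_2|+1$ matches, which gives the first inequality.

The second holds because $v_1$ is a subword of $\sigma$. Finally, $v_2$ is a subword of the labelling obtained by relabelling all bursts $-$. This affects at most $|v_1|_++1$ bursts, and each adds at most two sign changes. ∎

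**Lemma 8.** *Every node satisfies $W(x)\le5\,n(x)^{5/3}$, and hence $\mathrm{mv}(x)\le10\,n(x)^{5/3}$.*

*Proof.* The function $\Phi(m_1,m_2)=(m_1^{3/5}+m_2^{3/5})^{5/3}$ is concave and positively homogeneous on the nonnegative quadrant. So a linear function that is at most $\Phi$ on two vectors is at most $\Phi$ on the cone they span. Since $\Phi(1,1)>3$, we obtain
$$m_1+m_2+\min(m_1,m_2)\le\Phi(m_1,m_2).\tag{4}$$
Leaves have $W=0$, and $W(\mathbf Xy)\le W(y)$. For a binary node $x$, let $m_1,m_2$ be the values of $W$ at its left and right operands.

**Case $x$ Boolean.** A trace $v$ splits into traces $v_1,v_2$ of the operands. Then $\mathrm{val}(v)\le\mathrm{val}(v_1)+|v_2|\le m_1+2m_2$, and symmetrically. By (4), $W(x)\le\Phi(m_1,m_2)$.

**Case $x=\psi\,\mathbf U\,\chi$.** Apply Lemma 7 to a trace of maximal value. Lemma 6(i) gives two bounds on $|v_2|$, and with them
$$W(x)\le m_1+2m_2+1,$$
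$$W(x)\le |v_1|+m_2+\tfrac32|v_1|_++\tfrac52\le\tfrac72m_1+m_2+\tfrac52 .$$
Using Lemma 6(iii) for $v_2$, and then (ii) and (i) for $v_1$, gives
$$W(x)\le\tfrac43m_2+\tfrac53\Bigl(|v_1|_++\tfrac12|v_1|_--\tfrac14s\Bigr)+\tfrac16|v_1|_-+3\le\tfrac{11}6m_1+\tfrac43m_2+5 .$$
We use each of the three bounds on one cone.

| Linear part | Generators of the cone | Values there |
|---|---|---|
| $m_1+2m_2$ | $(1,0),\ (4,5)$ | $1,\ 14$ |
| $\frac{11}6m_1+\frac43m_2$ | $(4,5),\ (2,10)$ | $14,\ 17$ |
| $\frac72m_1+m_2$ | $(2,10),\ (0,1)$ | $17,\ 1$ |

These values are at most those of $\Phi$, since
$$14^{3/5}<4.9<4^{3/5}+5^{3/5},\qquad 17^{3/5}<5.48<2^{3/5}+10^{3/5}.$$
Thus $W(x)\le\Phi(m_1,m_2)+5$, and so $W(x)^{3/5}\le m_1^{3/5}+m_2^{3/5}+5^{3/5}$.

By induction, $W(x)^{3/5}\le5^{3/5}n(x)$ for every node. Lemma 6(i) gives $\mathrm{mv}(x)\le2W(x)$. ∎

**Theorem 3.** *Let $\varphi$ be an LTL formula with $n(\varphi)=n\ge1$. Every parity automaton for $\varphi$ can be relabelled, in time polynomial in its size, to acceptance size at most $130\,n^{5/3}$. In particular, $\varphi$ has a TELA with $2^{2^{O(|\varphi|)}}$ states and acceptance size $O(n^{5/3})$.*

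*Proof.* By (4), $n_1^{5/3}+n_2^{5/3}+\min(n_1,n_2)^{5/3}\le(n_1+n_2)^{5/3}$. Induction over the syntax tree gives $\sum_x\min(n(x_1),n(x_2))^{5/3}\le n^{5/3}$.

By Lemmas 2, 4 and 8, every chain has length at most $1+9n+120n^{5/3}\le130n^{5/3}$. Apply Lemma 1. For the last claim, start with the parity automaton with $2^{2^{O(|\varphi|)}}$ states from [7]. ∎

## 4 Succinctness

We now bound how succinct an Emerson-Lei condition can be. These bounds hold for every number of states and every Boolean acceptance formula.

**Definition 4.** A *counter* is a memoryless formula $\chi$ with nonempty letter sets $S_1\subseteq\dots\subseteq S_L$, called *stages*, divided into consecutive nonempty *rounds*. The first stage of a round is its *start*, and the others are *spare*. Each stage $i$ has a *probe* $\nu_i$, a letter belonging to the start of its round, such that:

- (C1) for $j$ in the round of $i$, we have $\nu_i\in[\chi]_{S_j}$ iff $j\ge i$;
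- (C2) for the start $j$ of any later round, $\nu_i\notin[\chi]_{S_j}$.

Deleting rounds from a counter leaves a counter.

**Lemma 9.** *Let $\theta$ be a counter with $N$ rounds, and let $c$ be a fresh proposition. There are letter sets $T_1\subseteq\dots\subseteq T_{2N}$ such that $\mathbf F(c\wedge\theta)$ holds on $T_i$-words iff $i$ is even. Every TELA for $\mathbf{GF}(c\wedge\theta)$ has at least $2N-1$ acceptance sets.*

*Proof.* Let $T_{2r-1}$ contain the letters of the start of round $r$ with $c=0$, and the probes of all earlier starts with $c=1$. To obtain $T_{2r}$, add the probe of the start of round $r$ with $c=1$. Conditions (C2) and (C1) give the first claim.

Given a TELA, choose a bottom strongly connected component of its $T_{2N}$-transitions. Inside it, choose one of its $T_{2N-1}$-transitions, and so on. This gives loops $C_1\subseteq\dots\subseteq C_{2N}$, where $C_i$ uses exactly the letters of $T_i$. Their status alternates, so the family of acceptance sets met by $C_i$ grows strictly with $i$. ∎

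**Theorem 4.** *For every $n\ge2$, some fairness formula $\varphi$ with $n(\varphi)=n$ needs $2n-3$ acceptance sets.*

*Proof.* Let $k=n-2$, $\theta=\bigwedge_{i=1}^k(a_i\vee\mathbf Gb_i)$ and $B=\{b_1,\dots,b_k\}$. For $0\le j\le k$ put
$$\nu_j=B\cup\{a_1,\dots,a_j\},\qquad S_j=\{\nu_0,\dots,\nu_k\}\cup\{B\setminus\{b_i\}:1\le i\le j\}.$$
Then $\nu_i\in[\theta]_{S_j}$ iff $j\le i$. So $\theta$ is a counter with $k+1$ rounds of one stage each. Apply Lemma 9. ∎

With until, spare stages can be turned into rounds while new spare stages are created.

**Lemma 10.** *Let $\chi,\theta,\rho$ be counters over disjoint propositions, and let $a,b,c$ be fresh. Suppose that*

- *$\chi$ has $N$ rounds, and $P$ selected rounds contain $E$ spare stages in total;*
- *$\theta$ has at least $P+2$ rounds;*
- *$\rho$ has $N+P$ rounds and $E'$ spare stages.*

*Then*
$$\zeta=\rho\wedge\Bigl(b\vee\neg\bigl((\mathbf F(c\wedge\theta))\ \mathbf U\ (a\wedge\chi)\bigr)\Bigr)$$
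*is a counter with $2(N+P)+E$ rounds, of which $N+P$ together contain $N+P+E'$ spare stages.*

*Proof.* Write $\eta=\mathbf F(c\wedge\theta)$ and $z=\neg(\eta\,\mathbf U\,(a\wedge\chi))$. A *situation* is a letter set
$$\bigl(S\times\{a{=}0\}\ \cup\ A\times\{a{=}1\}\bigr)\times T,$$
where $S$ is a stage of $\chi$, $A\subseteq S$, and $T$ is one of the sets given by Lemma 9 for $\theta$. By (1), $z$ behaves as follows.

- If $\eta$ is true, then $z$ holds on every letter when $A\cap[\chi]_S=\emptyset$, and on no letter otherwise.
- If $\eta$ is false, then $z$ agrees with $\neg(a\wedge\chi)$.

Begin with the first stage of $\chi$, with $A=\emptyset$, and with $T=T_2$, so that $\eta$ is true. By enlarging $T$ we can switch $\eta$ at least $2P+1$ times. Fix a letter $\lambda^*$ of this first situation; it has $a=0$.

**Descents of $z$.** A *descent* is a sequence of situations $D_0\subseteq\dots\subseteq D_k$ with two properties:

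- $z$ holds on $\lambda^*$ in $D_0$, and on no letter in $D_k$;
- for each $l<k$, some letter $\lambda_l\in D_l$ satisfies $z$ in $D_l$ but in none of $D_{l+1},\dots,D_k$.

We build an increasing sequence of situations that splits into $N+P$ descents. Treat the rounds of $\chi$ in order. When a round begins, $\eta$ is true and $A$ consists of the probes of the earlier rounds.

Move $\chi$ to the start of the round. By (C2), $z$ holds on every letter. Then add the probes of this round to $A$. By (C1), $z$ now holds on no letter. These two situations form a descent, with $\lambda_0=\lambda^*$.

If the round is selected and has stages $j,\dots,j+e$, add a second descent. Make $\eta$ false, and let $D_0,\dots,D_e$ have $\chi$ at these stages. Then make $\eta$ true to obtain $D_{e+1}$, where $z$ holds on no letter by (C1). For $l<e$, let $\lambda_l$ have $a=1$ and $\chi$-component $\nu_{j+l+1}$. Put $\lambda_e=\lambda^*$. By (C1), these letters are as required.

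The descents contain $2N+2P+E$ situations in total. Append one more, in which $\eta$ is false. Now every descent is followed by a situation $D'$ in which $\lambda^*$ satisfies $z$.

**Rounds of $\zeta$.** For a stage $Y$ of $\rho$ and a situation $D$, write $\langle Y,D\rangle=Y\times\{b{=}0,b{=}1\}\times D$. Pair the descents with the rounds of $\rho$, in order. Suppose the descent $D_0,\dots,D_k$ is paired with a round having stages $Y_0,\dots,Y_f$ and probes $\mu_0,\dots,\mu_f$. Create the following rounds.

- For $l=0,\dots,k-1$, a round with the single stage $\langle Y_0,D_l\rangle$ and probe $(\mu_0,0,\lambda_l)$.
- Then a round with stages $\langle Y_0,D_k\rangle,\dots,\langle Y_f,D_k\rangle,\langle Y_f,D'\rangle$. Its probes are $(\mu_0,1,\lambda^*),\dots,(\mu_f,1,\lambda^*),(\mu_0,0,\lambda^*)$.

The stages increase, and every probe belongs to the start of its round.

On letters with $b=1$, $\zeta$ agrees with $\rho$. On letters $(\mu_0,0,\lambda)$, it agrees with $z$ throughout the present round of $\rho$. This gives (C1). Condition (C2) holds within one descent by the choice of $\lambda_l$, and across descents by (C2) for $\rho$.

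There is one round for each situation of a descent. The last round created from a descent has $f+1$ spare stages. This gives the stated counts. ∎

**Theorem 5.** *For every sufficiently large $\ell$ there is an LTL formula of length at most $\ell$, over two atomic propositions, for which every TELA has $\Omega(\ell^{6/5})$ acceptance sets.*

*Proof.* Say that a counter has *weight* $w$ if it has at least $15w$ rounds, and some $6w$ of them together contain at least $10w$ spare stages. Let $\mathrm{len}(w)$ be the least length of an $\mathbf X$-free counter of weight $w$.

Such counters exist, because any division of $L$ stages into rounds can be realised. Take $\nu_i=\{p_i\}$ and $S_j=\{\nu_1,\dots,\nu_L,\{q_1\},\dots,\{q_j\}\}$. As the formula, take the disjunction of $p_i\wedge\mathbf Fq_j\wedge\mathbf G\neg q_{j+1}$ over all $i\le j$ in a common round.

**Recursion.** Given $w$, put $t=\lceil3w/52\rceil$. Take $\chi,\theta,\rho$ of weights $5t$, $2t+1$ and $7t$, and delete surplus rounds. Lemma 10 applies with
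$$N=75t,\qquad P=30t,\qquad E\ge50t,\qquad E'\ge70t.$$
The result has at least $260t\ge15w$ rounds. Some $105t\ge6w$ of them contain at least $175t$ spare stages, an average of at least $5/3$. The $6w$ longest of these contain at least $10w$. The result therefore has weight $w$, and
$$\mathrm{len}(w)\le\mathrm{len}(5t)+\mathrm{len}(2t+1)+\mathrm{len}(7t)+O(1).$$

For $p=0.83$ we have $5^p+2^p+7^p<10.62$ and $(52/3)^p>10.67$. Hence $(5t)^p+(2t+1)^p+(7t)^p\le0.999\,w^p$ for all large $w$, and induction gives $\mathrm{len}(w)=O(w^{0.83})$. By Lemma 9, some $\mathbf X$-free formula of length $O(w^{0.83})$ needs $30w-1$ acceptance sets.

**Two propositions.** Name the four letters $\#,\diamond,0,1$, and give the original propositions distinct binary codes of equal length $O(\log w)$. Encode an original letter by $\#$, followed by $\diamond\,\mathrm{code}(a)$ for each proposition $a$ in it.

Replace $a$ by $\mathbf X(\neg\#\ \mathbf U\ \kappa_a)$, where $\kappa_a$ uses nested $\mathbf X$ to say that $\diamond\,\mathrm{code}(a)$ starts here. Replace $\psi\,\mathbf U\,\chi$ by $(\neg\#\vee\psi')\,\mathbf U\,(\#\wedge\chi')$, where primes denote translations. Treat $\neg a$ and $\mathbf R$ dually. By induction, a word satisfies a formula iff its encoding satisfies the translation.

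A TELA for the translation yields one for the original formula with the same number of sets: read a whole encoded letter in one transition, and put this transition in every set visited on the way. The translation has length $O(w^{0.83}\log w)$. For $w=\lfloor\ell^{6/5}\rfloor$ this is $O(\ell^{0.996}\log\ell)$, which is at most $\ell$ for large $\ell$. ∎

A Boolean combination of $k$ deterministic Büchi automata gives a TELA with $k$ sets by the product construction. So Theorem 5 also rules out any decomposition of LTL formulas into linearly many deterministic Büchi and co-Büchi components.

## 5 Conclusion

Every LTL formula of length $\ell$ has a deterministic automaton with acceptance size $O(\ell^{5/3})$, at no cost in states over a parity automaton. For fairness formulas, a linear condition of optimal worst-case size is available without normalisation. For full LTL, $\Omega(\ell^{6/5})$ acceptance sets can be necessary.

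The exact exponent between $6/5$ and $5/3$ remains open, as does the need for the logarithm in Theorem 1. Our general translation passes through a parity automaton, and we have not evaluated it experimentally. A compositional translation with the same guarantee would be a natural next step.
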